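\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\UN}[1]{\mathcal{U}_{#1}}
\newcommand{\Ub}{\overline{U}}
\newcommand{\ui}{\mathrm{i}}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\title{Approximate diagonalization on the unitary group:\\
a short convergence proof for the Jacobi-G algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the single-point and local linear convergence theorems of Usevich, Li and Comon for the gradient-based Jacobi algorithm on the unitary group. The proof rests on the fact that a Jacobi rotation is no longer than the Newton step along the same circle. The results on linear convergence require only calculus. The rates at degenerate points also use the classical \L{}ojasiewicz inequality, in terms of which they are stated.
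\end{abstract}

\section{Introduction}
This paper concerns the problem
\begin{equation}\label{eq:problem}
\max_{U\in\UN{n}} f(U),
\end{equation}
where $f$ measures how nearly a unitary matrix $U$ diagonalizes given complex matrices or tensors. A Jacobi-type algorithm for \eqref{eq:problem} repeatedly selects two columns of $U$ and rotates them optimally. In the Jacobi-G variant, the selected pair must carry a fixed fraction of the gradient.

This selection rule is due to Ishteva, Absil and Van Dooren \cite{IAV}, who worked on the orthogonal group. Li, Usevich and Comon \cite{LUC} proved that the iterates converge for real symmetric matrices and third-order tensors. The complex case was treated by Usevich, Li and Comon \cite{ULC}. Their main results \cite[Theorems 7.4 and 7.5]{ULC} give convergence to any sufficiently regular accumulation point, and linear convergence near any local maximum whose Hessian has the largest possible rank. Later work extends the approach to Stiefel manifolds \cite{SLN} and to nonsmooth costs \cite{LCDU}. We know of no earlier simplification of the proof in \cite{ULC}.

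That proof represents each subproblem by a $3\times3$ matrix and estimates its leading eigenvector, in order to apply a localized form of a theorem of Schneider and Uschmajew \cite{SU}. The linear rate comes from Feehan's theorem on Morse--Bott functions \cite{Fee}. A further argument, with the Morse lemma and geodesics on a quotient manifold, keeps the iterates near a local maximum.

We prove both theorems, under the same hypotheses, without these tools. Although the subproblem is posed on a sphere, we look only at the circle along which the algorithm has moved. On this circle, symmetry and a degree count force $f$ to be a sinusoid. It follows that the step is bounded \emph{above} by a multiple of the gradient. This one bound replaces both the eigenvector estimates and the geodesic argument. The rest consists of standard estimates, which we prove in full.

The paper is organized as follows. Section~\ref{sec:background} describes the problem and the results. Section~\ref{sec:rotations} bounds the Jacobi rotations, and Section~\ref{sec:weak} treats weak convergence. Section~\ref{sec:loj} deals with the \L{}ojasiewicz inequality. The main theorems are proved in Section~\ref{sec:main}.

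\section{Background and summary of results}\label{sec:background}

\subsection{Notation}
Let $n\ge2$. We equip the unitary group $\UN{n}\subset\mathbb{C}^{n\times n}$ with the metric induced by $\langle X,Y\rangle=\Re\tr(X^{\sf H}Y)$, and write $\|\cdot\|$ for the Frobenius norm. The Riemannian gradient has the form $\grad f(U)=U\Lambda(U)$ with $\Lambda(U)$ skew-Hermitian. The gradient and the Riemannian Hessian are determined by
\begin{equation}\label{eq:derivatives}
\frac{d}{dt}f(Ue^{tZ})\Big|_{t=0}=\langle\Lambda(U),Z\rangle,\qquad
\frac{d^2}{dt^2}f(Ue^{tZ})\Big|_{t=0}=\langle\Hess_Uf[UZ],UZ\rangle
\end{equation}
for skew-Hermitian $Z$. We set $g(U)=\|\grad f(U)\|=\|\Lambda(U)\|$, and call $U$ \emph{stationary} if $g(U)=0$. The letter $S$ always denotes a diagonal unitary matrix.

\subsection{Cost functions}
Let $u_1,\dots,u_n$ be the columns of $U$, let ${}^*$ denote entrywise conjugation, and view tensors as multilinear forms. The main results of \cite{ULC} concern the functions
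\[
f(U)=\sum_{\ell=1}^{m}\alpha_\ell\sum_{p=1}^n
\big|\mathcal{A}^{(\ell)}(\underbrace{u_p^*,\dots,u_p^*}_{t_\ell},\underbrace{u_p,\dots,u_p}_{d_\ell-t_\ell})\big|^2,
\qquad \alpha_\ell\in\mathbb{R},\quad 0\le t_\ell\le d_\ell\le3,
\]
and
\[
f(U)=\sum_{p=1}^n\mathcal{B}(\underbrace{u_p^*,\dots,u_p^*}_{d},\underbrace{u_p,\dots,u_p}_{d}),
\qquad \mathcal{B}_{i_1\dots i_dj_1\dots j_d}=\mathcal{B}^*_{j_1\dots j_di_1\dots i_d},\quad d\le3.
\]
They cover joint diagonalization of matrices, diagonalization of third-order tensors, and trace maximization for Hermitian fourth-order tensors. All of them plainly have the following two properties, and we assume nothing else about $f$.
\begin{itemize}
\item[(P1)] $f$ is a real polynomial of degree at most $6$ in the real and imaginary parts of the entries of $U$.
\item[(P2)] $f(U)$ is unchanged when the columns of $U$ are permuted or multiplied by unimodular scalars.
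\end{itemize}

\subsection{The Jacobi-G algorithm}
For $i<j$ and $\Psi\in\UN{2}$, the \emph{plane transformation} $G^{(i,j,\Psi)}$ is obtained from $I_n$ by replacing the principal submatrix with indices $i,j$ by $\Psi$. Put
\[
h_{(i,j),U}(\Psi)=f(UG^{(i,j,\Psi)}),\qquad
\Psi(\theta,\phi)=\begin{bmatrix}\cos\theta&-e^{\ui\phi}\sin\theta\\ e^{-\ui\phi}\sin\theta&\cos\theta\end{bmatrix}.
\]

\medskip\noindent\textbf{Algorithm (Jacobi-G).} Fix $0<\delta\le\sqrt2/n$ and $U_0\in\UN{n}$. For $k=0,1,\dots$:
\begin{enumerate}
\item Select $i<j$ such that $\|\grad h_{(i,j),U_k}(I_2)\|\ge\delta\,g(U_k)$.
\item Take a maximizer $\Psi_k=\Psi(\theta_k,\phi_k)$ of $h_{(i,j),U_k}$ over $\UN{2}$, with $0\le\theta_k\le\pi/4$.
\item Set $U_{k+1}=U_kG^{(i,j,\Psi_k)}$.
\end{enumerate}

Both choices are possible. By \eqref{eq:derivatives}, $\grad h_{(i,j),U}(I_2)$ is the principal submatrix of $\Lambda(U)$ with indices $i,j$. These submatrices cover $\Lambda(U)$ and number fewer than $n^2/2$, so some pair passes step~1. Next, by swapping its columns if necessary and rescaling them, any element of $\UN{2}$ can be given equal real diagonal entries of size at least $1/\sqrt2$. It then has the form required in step~2, and by (P2) the cost has not changed.

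The normalization $\theta_k\le\pi/4$ is the one used in \cite[Remark 4.6 and Section 7.1]{ULC}. Any freedom left in steps 1 and 2 may be resolved arbitrarily.

\subsection{Overview of results}
Call $\Omega\in\mathbb{C}^{n\times n}$ a \emph{generator} if its only nonzero entries are $\Omega_{ij}=-e^{\ui\phi}$ and $\Omega_{ji}=e^{-\ui\phi}$, for some $i<j$ and some real $\phi$. Then $\|\Omega\|=\sqrt2$ and $e^{\theta\Omega}=G^{(i,j,\Psi(\theta,\phi))}$. There are two regularity conditions at a stationary point $\Ub$:
\begin{gather}
\frac{d^2}{d\theta^2}f(\Ub e^{\theta\Omega})\Big|_{\theta=0}<0\quad\text{for every generator }\Omega,\tag{N}\label{eq:N}\\
\rank\Hess_{\Ub}f=n(n-1).\tag{R}\label{eq:R}
\end{gather}
In \cite{ULC}, condition \eqref{eq:N} is phrased as negative definiteness of the $2\times2$ Hessians $\mathfrak{D}^{(i,j)}_{\Ub}$ of all the subproblems.\footnote{There the subproblem is written as $r^{\sf T}\Gamma r+C$, with $r=(\cos2\theta,\,-v^{\sf T}\sin2\theta)^{\sf T}$ and $v=(\cos\phi,\sin\phi)^{\sf T}$. The matrix $\mathfrak{D}$ is defined as $2(\Gamma'-\Gamma_{11}I_2)$, where $\Gamma'$ is the trailing $2\times2$ block of $\Gamma$. Differentiating twice shows that the derivative in \eqref{eq:N} equals $4v^{\sf T}\mathfrak{D}v$. This is needed only to compare the statements.} A local maximum satisfying \eqref{eq:R} is called \emph{semi-strict}. We prove the following.
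\begin{itemize}
\item Proposition~\ref{prop:weak} (\cite[Proposition 5.5]{ULC}): all accumulation points are stationary.
\item Theorem~\ref{thm:accumulation} (\cite[Theorem 7.4]{ULC}): an accumulation point satisfying \eqref{eq:N} is the limit of the whole sequence. The rate is governed by the \L{}ojasiewicz exponent, and is linear under \eqref{eq:R}.
\item Theorem~\ref{thm:local} (\cite[Theorem 7.5]{ULC}): from any start near a semi-strict local maximum $U_*$, the iterates converge linearly to a point $U_*S$.
\end{itemize}

\section{Bounding the Jacobi rotations}\label{sec:rotations}
Let $\Omega$ be the generator used at iteration $k$, so that $U_{k+1}=U_ke^{\theta_k\Omega}$, and put
\[
\eta(\theta)=f(U_ke^{\theta\Omega}).
\]
We compare $\theta_k$ with the Newton step for $\eta$.

\begin{lemma}\label{lem:newton}
If $\eta''(0)<0$, then $\theta_k\le\eta'(0)/|\eta''(0)|$.
\end{lemma}
\begin{proof}
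By (P1), $\eta$ is a trigonometric polynomial of degree at most $6$. Right multiplication by $e^{(\pi/2)\Omega}$ swaps two columns up to unimodular factors, so $\eta$ has period $\pi/2$ by (P2). Hence only the frequencies $0$ and $4$ occur. Since $\theta_k$ maximizes $\eta$,
\begin{equation}\label{eq:sinusoid}
\eta(\theta)=C+A\cos4(\theta-\theta_k),\qquad A\ge0.
\end{equation}
Thus $\eta'(0)=4A\sin4\theta_k$ and $\eta''(0)=-16A\cos4\theta_k$. As $4\theta_k\in[0,\pi]$, the hypothesis forces $A>0$ and $4\theta_k<\pi/2$. Therefore $4\theta_k\le\tan4\theta_k=4\eta'(0)/|\eta''(0)|$.
\end{proof}

\begin{corollary}\label{cor:step}
If \eqref{eq:N} holds at $\Ub$, there are $b>0$ and a neighborhood of $\Ub$, depending only on $f$ and $\Ub$, such that
\begin{equation}\label{eq:step}
\|U_{k+1}-U_k\|\le b\,g(U_k)
\end{equation}
whenever $U_k$ lies in this neighborhood.
\end{corollary}
\begin{proof}
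The generators form a compact set. So there is $\mu>0$ such that the derivative in \eqref{eq:N} is at most $-\mu$ for all generators and all base points near $\Ub$. By \eqref{eq:derivatives}, $\eta'(0)\le\sqrt2\,g(U_k)$. The curve $\theta\mapsto U_ke^{\theta\Omega}$ has speed $\sqrt2$, so Lemma~\ref{lem:newton} gives $\|U_{k+1}-U_k\|\le\sqrt2\,\theta_k\le(2/\mu)\,g(U_k)$.
\end{proof}

\begin{remark}
Formulas like \eqref{eq:sinusoid} have long been used to compute real rotations; see, e.g., \cite{ER}. For real symmetric tensors, the period $\pi/2$ is noted in \cite[Section 4.2]{LUC}, and an equivalent of \eqref{eq:sinusoid} is obtained by explicit expansion in \cite[Lemma 5.8]{LUC}. Bounding an angle by its tangent is familiar from the classical Jacobi method. A tangent relation between exact and Newton angles is also observed by Xu \cite{Xu}, for a least-squares problem.
\end{remark}

\section{Weak convergence}\label{sec:weak}
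An exact maximization gains at least as much as a gradient step. We include this standard argument, which is also the one in \cite[Section 5]{ULC}, following \cite{BAC}. By compactness of $\UN{n}$, there is $L>0$ such that $|\frac{d^2}{dt^2}f(Ue^{tZ})|\le L\|Z\|^2$ for all unitary $U$, skew-Hermitian $Z$ and real $t$. Put $a=\delta^2/(2L)$.

\begin{proposition}\label{prop:weak}
For every $k$,
\begin{equation}\label{eq:ascent}
f(U_{k+1})-f(U_k)\ge a\,g(U_k)^2.
\end{equation}
Hence $\sum_kg(U_k)^2\le(\max f-f(U_0))/a$, and every accumulation point is stationary.
\end{proposition}
\begin{proof}
Let $Z$ agree with $\Lambda(U_k)$ on the selected $2\times2$ submatrix and vanish elsewhere. Then $\langle\Lambda(U_k),Z\rangle=\|Z\|^2\ge\delta^2g(U_k)^2$, and $e^{Z/L}$ is a plane transformation for the selected pair. By maximality and Taylor's formula,
\[
f(U_{k+1})\ge f(U_ke^{Z/L})\ge f(U_k)+\frac{\|Z\|^2}{L}-\frac{\|Z\|^2}{2L}.
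\]
This is \eqref{eq:ascent}. Summing over $k$ gives the remaining claims.
\end{proof}

\section{\L{}ojasiewicz inequality}\label{sec:loj}
\L{}ojasiewicz's theorem \cite{Loj} states that if $F$ is real analytic near $0\in\mathbb{R}^N$, then there are $\sigma>0$ and $\zeta\in(0,\frac12]$ such that $|F(X)-F(0)|^{1-\zeta}\le\sigma\|\nabla F(X)\|$ for all $X$ near $0$. We use it only for part (i) of the next lemma. The other parts are the usual Taylor expansion at a nondegenerate point (compare \cite[Section 2]{RB}), in coordinates that separate off the phases of the columns.

\begin{lemma}\label{lem:chart}
Let $\Ub$ be a stationary point.
\begin{itemize}
\item[(i)] There are $\sigma>0$ and $\zeta\in(0,\frac12]$ such that
\begin{equation}\label{eq:loj}
|f(U)-f(\Ub)|^{1-\zeta}\le\sigma\,g(U)\quad\text{for all }U\text{ near }\Ub.
\end{equation}
\item[(ii)] Under \eqref{eq:R}, one can take $\zeta=\frac12$, and all stationary points near $\Ub$ have the form $\Ub S$.
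\item[(iii)] If $\Ub$ is a local maximum, then \eqref{eq:R} implies \eqref{eq:N}.
\end{itemize}
\end{lemma}
\begin{proof}
Let $X$ range over the skew-Hermitian matrices with zero diagonal, a real space of dimension $n(n-1)$, and let $D$ range over the diagonal skew-Hermitian matrices. The map
\[
(X,D)\mapsto U=\Ub e^Xe^D
\]
has differential $(X,D)\mapsto\Ub(X+D)$ at the origin. By the inverse function theorem, it gives coordinates near $\Ub$. By (P2), in these coordinates $f$ is the analytic function $F(X)=f(\Ub e^X)$ of $X$ alone. The chain rule gives $\|\nabla F(X)\|=O(g(U))$ near $\Ub$. So (i) follows from \L{}ojasiewicz's theorem.

Let $H=\nabla^2F(0)$. At a stationary point the Hessian can be computed in any coordinates, and in ours it is $H\oplus0$. Thus \eqref{eq:R} says that $H$ is invertible. In that case $\nabla F(X)=HX+O(\|X\|^2)$ yields
\[
\|X\|=O(\|\nabla F(X)\|)=O(g(U)).
\]
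Since $F(X)-F(0)=O(\|X\|^2)$, we get \eqref{eq:loj} with $\zeta=\frac12$. Moreover, $g(U)=0$ forces $X=0$, that is, $U=\Ub e^D$. This proves (ii).

At a local maximum $H$ is negative semidefinite, hence negative definite under \eqref{eq:R}. The derivative in \eqref{eq:N} equals $\langle H\Omega,\Omega\rangle$, which proves (iii).
\end{proof}

\section{Convergence results}\label{sec:main}

\subsection{Preliminary lemma: a nonincreasing quantity}
Let $\Ub$ be a stationary point at which \eqref{eq:N} and \eqref{eq:loj} hold. Choose $\rho>0$ such that \eqref{eq:step} and \eqref{eq:loj} are valid within distance $\rho$ of $\Ub$. Define
\[
K=\frac{\sigma}{a\zeta},\qquad x(U)=|f(U)-f(\Ub)|^{\zeta},\qquad V(U)=\|U-\Ub\|+bK\,x(U).
\]
None of these depends on the sequence of iterates. The function $V$ is continuous and vanishes at $\Ub$. Write $x_k=x(U_k)$. The next lemma is \L{}ojasiewicz's length estimate, in the discrete form due to Absil, Mahony and Andrews \cite{AMA}.

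\begin{lemma}\label{lem:V}
If $V(U_k)<\rho$ and $f(U_{k+1})\le f(\Ub)$, then
\begin{equation}\label{eq:length}
g(U_k)\le K(x_k-x_{k+1})\qquad\text{and}\qquad V(U_{k+1})\le V(U_k).
\end{equation}
\end{lemma}
\begin{proof}
Put $\Delta_k=f(\Ub)-f(U_k)$. Then $\Delta_{k+1}\ge0$, and $\Delta_k-\Delta_{k+1}\ge a\,g(U_k)^2$ by \eqref{eq:ascent}. If $\Delta_k=0$, both sides of the first inequality vanish. Otherwise, concavity of $t\mapsto t^\zeta$ and \eqref{eq:loj} give
\[
x_k-x_{k+1}\ge\frac{\zeta(\Delta_k-\Delta_{k+1})}{\Delta_k^{1-\zeta}}
\ge\frac{\zeta a\,g(U_k)^2}{\sigma\,g(U_k)}=\frac{g(U_k)}{K}.
\]
Now \eqref{eq:step} yields $\|U_{k+1}-U_k\|\le bK(x_k-x_{k+1})$, and the triangle inequality gives the second claim.
\end{proof}

\subsection{Main results}
Both theorems follow from the monotonicity of $V$. The recursion that gives the rates is the customary one \cite{AB,SU}. The principle that short steps and a length bound trap the iterates is also well known; see \cite{ABS} and \cite[Section 3]{RB}.

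\begin{theorem}\label{thm:accumulation}
Let $f$ satisfy (P1) and (P2), and let $\Ub$ be an accumulation point of the Jacobi-G iterates at which \eqref{eq:N} holds.
\begin{itemize}
\item[(i)] The whole sequence converges to $\Ub$. For any exponent $\zeta\in(0,\frac12]$ for which \eqref{eq:loj} holds, there are $C,c>0$ such that, for all $k\ge1$,
\[
\|U_k-\Ub\|\le C\begin{cases}e^{-ck},&\zeta=\frac12,\\ k^{-\zeta/(1-2\zeta)},&\zeta<\frac12.\end{cases}
\]
\item[(ii)] If \eqref{eq:R} also holds, the convergence is linear, that is, the first bound applies.
\end{itemize}
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:weak}, $\Ub$ is stationary and $f(U_k)\le f(\Ub)$ for all $k$. Fix an exponent for which \eqref{eq:loj} holds. By Lemma~\ref{lem:chart} one exists, and in case (ii) we may take $\zeta=\frac12$.

Along a subsequence, $V(U_k)\to0$. By Lemma~\ref{lem:V}, once $V(U_k)<\rho$ it never increases again. Hence $V(U_k)\to0$, so $U_k\to\Ub$, and \eqref{eq:length} holds for all large $k$. For these $k$, summing \eqref{eq:step} gives
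\[
\|U_k-\Ub\|\le b\sum_{l\ge k}g(U_l)\le bKx_k.
\]

It remains to bound $x_k$. Put $q=(1-2\zeta)/\zeta$ and $c=1/(\sigma K)$. Then \eqref{eq:loj} reads $x_k^{1+q}\le\sigma g(U_k)$, so \eqref{eq:length} gives
\[
x_k-x_{k+1}\ge c\,x_k^{1+q}.
\]
If $q=0$, then $x_{k+1}\le e^{-c}x_k$. If $q>0$, either $x_k$ is eventually zero, or convexity of $t\mapsto t^{-q}$ gives
\[
x_{k+1}^{-q}-x_k^{-q}\ge q\,x_k^{-q-1}(x_k-x_{k+1})\ge qc
\]
for all large $k$. In both cases $x_k=O(k^{-1/q})$.
\end{proof}

\begin{theorem}\label{thm:local}
Let $f$ satisfy (P1) and (P2), and let $U_*$ be a local maximum of $f$ with $\rank\Hess_{U_*}f=n(n-1)$. Then $U_*$ has a neighborhood $\mathcal{W}$ such that every Jacobi-G sequence starting in $\mathcal{W}$ converges linearly to $U_*S$, for some diagonal unitary matrix $S$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:chart}(ii) and (iii), we can define $V$ and $\rho$ at $\Ub=U_*$ with $\zeta=\frac12$. Choose $R>0$ such that, within distance $R$ of $U_*$, we have $f\le f(U_*)$ and all stationary points have the form $U_*S$. Since $g(U_*)=0$, we may decrease $\rho$ so that
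\[
\|U-U_*\|+b\,g(U)<R\quad\text{whenever}\quad\|U-U_*\|\le\rho.
\]

Let $\mathcal{W}=\{U\in\UN{n}:V(U)<\rho\}$. If $U_k\in\mathcal{W}$, then \eqref{eq:step} gives $\|U_{k+1}-U_*\|<R$. Hence $f(U_{k+1})\le f(U_*)$, and $U_{k+1}\in\mathcal{W}$ by Lemma~\ref{lem:V}. So a sequence that starts in $\mathcal{W}$ stays there.

By compactness, the sequence has an accumulation point. This point is stationary and lies within distance $R$ of $U_*$, so it has the form $U_*S$. The isometry $U\mapsto US$ preserves $f$, so $U_*S$ is again a local maximum satisfying \eqref{eq:R}. It satisfies \eqref{eq:N} by Lemma~\ref{lem:chart}(iii), and Theorem~\ref{thm:accumulation}(ii) completes the proof.
\end{proof}

\begin{remark}
The same proofs apply to real tensors on the orthogonal group. One takes $\phi\in\{0,\pi\}$, replaces unimodular scalars by signs, and replaces $n(n-1)$ by $n(n-1)/2$. In Lemma~\ref{lem:chart} one then has $D=0$, so the limit in Theorem~\ref{thm:local} is $U_*$ itself.
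\end{remark}

\section{Discussion}
The algorithm enters the convergence theorems only through the step bound \eqref{eq:step} and the ascent bound \eqref{eq:ascent}. Neither requires a formula for the gradient, the Hessian or the rotations in terms of the tensors. The $3\times3$ eigenvalue problem of \cite{ULC} remains the practical way to compute a rotation, but the analysis does not need it. Nor does it need $f$ to be a sum over the columns of $U$.

The degree bound in (P1) is used once, to exclude the frequency $8$ and its successors from \eqref{eq:sinusoid}. This explains the restriction $d\le3$: for $d=4$ the frequency $8$ can occur, and a local maximum on a circle need no longer be a global one. We have not addressed the questions raised in \cite{ULC} about cyclic orderings and about convergence without regularity conditions.

\end{document}
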